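\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}:}

\title{A Universal Distributed Sampling Technique:\\ Local Block Dynamics from a Typical Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many distributed samplers are parallel versions of the Glauber dynamics. When such a chain is slow, the reason may lie in the chain or in the distribution. We give a chain, the \emph{local block dynamics}, that from a typical start is nearly as fast as any distributed algorithm, on every single instance. Let $\mu$ be a Markov random field on an $n$-node graph, with at most $2^n$ values per node. If some $T$-round $\mathsf{LOCAL}$ algorithm with private randomness samples $\mu$ within total variation distance $\eps$, then our chain reaches distance $23\eps+\eta$ in $O(T\log^2 n)$ rounds, for any constant $\eta>0$. The distance is measured conditionally on the starting configuration, and averaged over a start drawn from $\mu$. Degrees are arbitrary, hard constraints are allowed, and messages and local computation are unbounded. From such a start, the chain also reduces error: if the given algorithm is only within relative entropy $\kappa\le\operatorname{poly}(n)$ of $\mu$, any constant accuracy is reached in $O(T(1+\kappa)\log^2 n)$ rounds.

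\medskip
Mixing of this chain thus characterizes what can be sampled locally on a known instance. Independence of distant sets does not: we exhibit a field in which any two non-adjacent sets are independent, but which needs $\Omega(\sqrt n)$ rounds. Finally, we prove a gap theorem for sampling uniform solutions of locally checkable labelings, on graph classes that are closed under induced subgraphs and disjoint unions. Approximate sampling in $o(\log\log n)$ rounds implies exact sampling in $O(\log^* n)$ rounds, and the threshold $\log\log n$ is tight.
\end{abstract}

\section{Introduction}

For \emph{Locally Checkable Labeling} (LCL) problems \cite{NS95}, the cost of finding a solution is governed by general theorems, which provide canonical algorithms and exclude whole ranges of round complexities \cite{CKP19,CP19}. Much less is known about the cost of drawing a \emph{random} solution. This paper proves general theorems of the same kind for sampling.

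\paragraph{Distributed Sampling}
Each node of a network holds one variable of a Markov random field, for example its color in a uniformly random proper coloring. After a few rounds of communication, all nodes must output values whose joint law is close to that of the field. Feng, Sun, and Yin \cite{FSY17} introduced this problem and asked what can be sampled locally.

\paragraph{Upper and Lower Bounds}
Most algorithms run a Markov chain that updates many nodes at once. The local Glauber dynamics of Fischer and Ghaffari \cite{FG18} marks a random set of nodes and lets these propose new values. It samples colorings with $\alpha\Delta$ colors in $O(\log n)$ rounds for every $\alpha>2$, where $\Delta$ is the maximum degree; Feng, Hayes, and Yin \cite{FHY18} obtained this independently. The standard lower bounds \cite{FSY17,GJL19} have a different form. They exhibit distant variables that are correlated, which the outputs of a fast algorithm cannot be.

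\paragraph{The Chain or the Distribution?}
Fischer and Ghaffari asked whether their threshold is inherent to locality or is caused by their choice of dynamics. For colorings, the value $2$ has since been passed \cite{CFV23}. But the same question arises for every chain and every distribution. A distributed algorithm need not resemble a Markov chain, so it is not clear why the slow mixing of any particular chain should say something about all algorithms. We show that there is one chain for which it does.

\subsection{Our Results, and Related Work}\label{sec:results}

In each step, the \emph{local block dynamics} marks a random set of nodes whose connected components have small diameter, and resamples these components given their boundaries. Let $P^t(x,\cdot)$ be its law after $t$ steps from the fixed configuration $x$. Its \emph{error from a typical start} is
\[
\err(t)=\sum_x \mu(x)\,\TV\big(P^t(x,\cdot),\mu\big).
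\]
A small error means that, from most fixed starts, the chain produces a fresh sample of $\mu$. In the next two theorems, $\mu$ is any Markov random field with $q\le 2^n$ values per node, on any graph with $n\ge2$ nodes. The competing algorithm has private randomness, runs for $T\ge 1$ rounds, and may be designed for this one instance.

\begin{theorem}[Universality]\label{thm:main}
Suppose that some $T$-round algorithm samples $\mu$ within total variation distance $\eps$, and let $0<\eta<1$. The local block dynamics, with parameters that depend only on $T$ and $n$, has the following guarantees.
\begin{enumerate}[(a),itemsep=0pt]
\item After $O(\eta^{-3}\,T\log^2 n)$ rounds, its error from a typical start is at most $23\eps+\eta$.
\item If $0<\eps<1$, this error is $O(\eps\log\frac n\eps)$ after $O(T\log n\log\frac n\eps)$ rounds.
\item If $\eps=0$ and $\mu$ is uniform on its support, the chain is within distance $\eta$ of $\mu$ after $O(T\log n\log\frac n\eta)$ rounds, from every start in the support.
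\end{enumerate}
All hidden constants are absolute.
\end{theorem}

Conversely, the chain with its best start hard-wired is itself an algorithm for the instance. So, up to a factor $O(\log^2 n)$ in the rounds and a constant factor in a constant error, \emph{the round complexity of sampling a known Markov random field is the mixing time of the local block dynamics from a typical start}. In particular, slow mixing of this chain gives a lower bound against all algorithms, and every lower bound for a known instance can be obtained in this way, up to the same factors.

The closest earlier result is due to Feng and Yin \cite{FY18}. They consider classes of instances that are closed under fixing the values of arbitrary variables, and in which every locally consistent partial solution extends to a full one. For these, they show that sampling in polylogarithmically many rounds is equivalent to strong spatial mixing. Theorem~\ref{thm:main} needs neither assumption, concerns one distribution rather than a class, and holds for every $T$. Other general results parallelize a given sequential chain \cite{FHY21,LY22}, and so depend on the mixing time of that chain. On lattices, Yin and Khemani \cite{YK26} recently obtained both a local preparation and a spectral gap for the Glauber dynamics without strong spatial mixing. They assume that a strong form of correlation decay holds along a path of fields that starts at a product distribution.

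The chain can be far more accurate than the algorithm with which it is compared. We write $D(\cdot\|\cdot)$ for relative entropy.

\begin{theorem}[Error Reduction]\label{thm:kl}
Suppose that the output law $\nu$ of some $T$-round algorithm satisfies $D(\mu\|\nu)\le\kappa$, and let $0<\eta<1$. The local block dynamics, with parameters that depend only on $T,n,\kappa,\eta$, has error at most $\eta$ from a typical start after
\[
O\Big(\frac{T(1+\kappa)}{\eta^2}\,\log^2\frac{n(1+\kappa)}{\eta}\Big)\quad\text{rounds.}
\]
\end{theorem}

For example, suppose that an algorithm outputs $\mu$ conditioned on some event of probability $1/\operatorname{poly}(n)$, which no node needs to be able to detect. Then $\kappa=O(\log n)$, so the instance has an algorithm with error $0.01$ and $O(T\log^3 n)$ rounds. Fu, Jiang, and Yin \cite{FJY26} remove failures exactly and without a starting configuration, but they need the failures to be locally certifiable.

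It is natural to hope for a simpler criterion than mixing, namely that correlation between distant sets is the only obstacle to local sampling. This is false.

\begin{theorem}[Independence Is Not Enough]\label{thm:rp}
For infinitely many $n$, there is a Markov random field $\mu$ with binary variables on an $n$-node graph of maximum degree at most $10$ with the following properties. Any two sets of nodes at distance at least $2$ are independent under $\mu$. Yet, every algorithm with private randomness that samples $\mu$ within distance $1/10$ needs at least $\sqrt{n/54}$ rounds.
\end{theorem}

Finitely dependent distributions without constant-round samplers were known \cite{HL16,LNR19}. The point here is that $\mu$ is also defined by local constraints.

Our last theorem is about algorithms that do not know the graph in advance. Call a class of bounded-degree graphs \emph{closed} if it is closed under induced subgraphs and disjoint unions. Examples are all graphs, all forests, and all planar graphs of maximum degree at most $\Delta$.

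\begin{theorem}[Gap]\label{thm:gap}
Consider an LCL that has a solution on every graph of a closed class $\cG$. Suppose that a uniform solution can be sampled on $\cG$
\begin{enumerate}[(a),itemsep=0pt]
\item within total variation distance $1/3$ in $o(\log\log n)$ rounds, or
\item exactly in $o(\log n)$ rounds in the worst case.
\end{enumerate}
Then it can be sampled exactly in $O(\log^* n)$ rounds. Both thresholds are tight: on the class of all graphs of maximum degree at most $5$, some LCL has complexity $\Theta(\log\log n)$ for task (a) and $\Theta(\log n)$ for task (b).
\end{theorem}

Chang, Kopelowitz, and Pettie \cite{CKP19} proved gaps with the same endpoints for \emph{solving} LCLs. Their method runs an algorithm with a false value of $n$. This preserves the validity of the output, which is a local property, but it does not preserve uniformity.

\begin{remark}[Scope]\label{rem:scope}\normalfont
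Theorems~\ref{thm:main} and~\ref{thm:kl} are about rounds only, and resampling a component may take exponential local time. Three further features cannot be avoided, as is seen on a path.
\begin{itemize}[itemsep=0pt]
\item \emph{The start must be typical.} Take the values $0,1,\ast$, where $\ast$ may only be adjacent to $\ast$. The uniform solution is $2^{-n}$-close to independent bits, but no update of a proper subset of the nodes leaves the all-$\ast$ configuration.
\item \emph{Error reduction needs local constraints.} Uniform bits, conditioned on the two end bits being equal, have $\kappa=\ln 2$ with respect to uniform bits, but need $\Omega(n)$ rounds.
\item \emph{The product $T\kappa$ is needed.} Let all bits be constrained to be equal. Using one coin for each interval of $T$ nodes gives $\kappa=O(n/T)$, while accurate sampling needs $\Omega(n)$ rounds.
\end{itemize}
For LCLs on closed classes and polynomially small error, Proposition~\ref{prop:insert} gives a universal algorithm that needs no start. We leave open whether $O(\log^* n)$ can be replaced by $O(1)$ in Theorem~\ref{thm:gap}.
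\end{remark}

\subsection{Our Technique, and Related Approaches}

The usual analyses of local chains, by path coupling as in \cite{FG18} or by factorization of entropy as in \cite{CP21}, rely on control of the field under arbitrary boundary conditions. We have no such control. A fast sampler for $\mu$ gives no evident sampler for its conditional distributions, and the values on the boundary of a component may create long-range correlations inside it.

\paragraph{Our Approach}
We use the unknown algorithm only in the analysis, as a system of coordinates. It writes a configuration as a local function of independent random seeds. Consider an observer who has some information about the current configuration. Since the seeds are independent, this information can be divided among them, so that any set of seeds reveals at most the sum of its shares. Once the marked nodes are erased, the remaining values depend only on seeds that are close to an unmarked node. Each seed is of this kind with small probability, so most of the information is lost. We apply this to an observer who knows the start of the chain.

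The marking is the random-shift clustering of Linial and Saks \cite{LS93} and of Miller, Peng, and Xu \cite{MPX13}. Dividing information among independent seeds is Shearer's argument \cite{CGFS86}, in the form used for read-$k$ families in \cite{GLSS15}. Together they give bounds that do not depend on the number of nodes in a ball.

The main difficulty is a constant error $\eps$. Comparing the chain step by step with an ideal chain loses $\eps$ in each of $\log n$ steps. We avoid this with a potential that measures the \emph{logarithm} of the remaining information. It lets us find one step in which almost nothing is forgotten, and we compare $\mu$ with the algorithm in that step only. The idea of paying once for an exceptional set is akin to the $s$-conductance of Lov\'asz and Simonovits \cite{LoS93}.

For the gap theorem, we note that probabilities in a small graph are fractions with small denominators. A fast approximate sampler therefore forces \emph{exact} identities between marginals. These allow us to insert the nodes one at a time, repairing the sample locally. Sampling by insertion and repair has been used under assumptions of correlation decay in \cite{Eft16,BK19}.

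\subsection{Notation and Preliminaries}

\paragraph{Model}
We use the $\mathsf{LOCAL}$ model \cite{Lin92} on a graph $G=(V,E)$ with $n$ nodes, which need not be connected. Nodes have unique identifiers and know $n$. We write $d(u,v)$ for distance, and $B(v,r)$ or $B(A,r)$ for the nodes within distance $r$ of a node $v$ or a set $A$. A distribution on $[q]^V$ is \emph{$T$-local} if it is the law of $\Phi(\omega)=(\Phi_v(\omega))_{v\in V}$, where the \emph{seeds} $(\omega_u)_{u\in V}$ are independent and $\Phi_v$ depends only on the seeds in $B(v,T)$. On a fixed instance, the $T$-local distributions are exactly the output laws of $T$-round algorithms with private randomness.

\paragraph{Markov Random Fields}
A Markov random field on $G$ is a distribution $\mu(x)\propto\prod_C w_C(x_C)$ on $[q]^V$, where $C$ ranges over cliques of $G$ and $w_C\ge0$. Each node knows the factors in which it occurs. Constraints of constant radius are covered by passing to a power of $G$, which changes the number of rounds by a constant factor.

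\paragraph{Relative Entropy}
We let $D(\pi\|\nu)=\E_\pi\ln(d\pi/d\nu)$, and we write $I(W;Z)$ for mutual information. We use the chain rule, convexity, the data processing inequality, and Pinsker's inequality $\TV\le\sqrt{D/2}$. We also use the identity
\begin{equation}\label{eq:golden}
\E_W\, D\big(\mathrm{law}(Z\mid W)\,\|\,\nu\big)=I(W;Z)+D\big(\mathrm{law}(Z)\,\|\,\nu\big)
\end{equation}
and the following consequence of data processing, for any event $B$:
\begin{equation}\label{eq:event}
\pi(B)\,\ln\frac1{\nu(B)}\le D(\pi\|\nu)+\ln2 .
\end{equation}

\section{Local Block Dynamics}\label{sec:chain}

\paragraph{The Chain}
The parameters are an integer $T\ge1$ and a number $0<\delta\le1/2$. Put $p=\delta/(8T)$ and $R=\lceil p^{-1}\ln(2n/\delta)\rceil$. One step from a configuration $X$ in the support of $\mu$ is as follows.
\begin{enumerate}[itemsep=0pt]
\item Every node $u$ draws an independent integer $\gamma_u\ge0$ with $\Pr[\gamma_u\ge j]=(1-p)^j$, and sets $r_u=\min(\gamma_u,R)$. The \emph{score} of $u$ at a node $v$ is $r_u-d(u,v)$.
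\item A node $v$ is \emph{marked} if some node, its \emph{winner}, has a score at $v$ that exceeds all other scores at $v$ by at least $2$. Let $S$ be the set of marked nodes.
\item The values on $S$ are resampled from $\mu$, conditioned on $X_{V\setminus S}$.
\end{enumerate}
We call $Y=(S,X_{V\setminus S})$ the \emph{erasure} of $X$. If $X$ has law $\pi$, we denote the law of $Y$ by $\widehat\pi$.

\paragraph{Stationary Distribution}
The set $S$ is independent of $X$. If $X\sim\mu$, the old and the new configuration are independent and identically distributed given $Y$. Hence the chain is reversible with respect to $\mu$, and $\err(t)$ is non-increasing. The chain need not be irreducible.

\paragraph{Mixing Time}
In Section~\ref{sec:marking}, we show that a step is local and covers any given $T$-ball with probability at least $1-\delta$. In Section~\ref{sec:contract}, we deduce that erasure contracts relative entropy with respect to every $T$-local distribution. Section~\ref{sec:info} then proves Theorem~\ref{thm:kl} and parts (b) and (c) of Theorem~\ref{thm:main}. Section~\ref{sec:robust} proves part (a).

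\subsection{Properties of the Marking}\label{sec:marking}

\begin{lemma}\label{lem:mark}
A step takes $O(R)=O(T\delta^{-1}\log(n/\delta))$ rounds, and $\Pr[B(v,T)\not\subseteq S]\le\delta$ for every node $v$.
\end{lemma}

\begin{proof}
The top score at $v$ is at least $r_v\ge0$. So a winner is within distance $R$ of $v$, and nodes beyond distance $R+1$ have no effect on whether $v$ is marked. Along an edge, each score changes by at most $1$, so adjacent marked nodes have the same winner. Thus each component of $G[S]$ lies in a ball of radius $R$. A clique meets at most one component. Given $X_{V\setminus S}$, the components are therefore independent, and the law of each is determined by the factors that meet it and the values of its neighbors. One node per component can collect these, draw the new values, and announce them in $O(R)$ rounds.

For the second claim, let $k=2T+2$. If some score at $v$ exceeds all others by at least $k$, then all of $B(v,T)$ is marked. First consider the untruncated scores $s_u=\gamma_u-d(u,v)$, for $u$ in the connected component of $v$ in $G$, and let $M_u=\max_{u'\ne u}s_{u'}$. For every integer $j$, we have $\Pr[\gamma_u\ge j+k]\ge(1-p)^k\Pr[\gamma_u\ge j]$. Conditioning on the other nodes gives
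\[
\sum_u\Pr[s_u\ge M_u+k]\ \ge\ (1-p)^k\sum_u\Pr[s_u\ge M_u]\ \ge\ 1-pk\ \ge\ 1-\delta/2 .
\]
The events on the left are disjoint. Finally, truncation changes some $\gamma_u$ with probability at most $ne^{-pR}\le\delta/2$.
\end{proof}

\subsection{Properties of the Erasure}\label{sec:contract}

\begin{lemma}\label{lem:contract}
If $\nu$ is $T$-local, then $D(\widehat\pi\|\widehat\nu)\le\delta\, D(\pi\|\nu)$ for every distribution $\pi$ on $[q]^V$.
\end{lemma}

\begin{proof}
We may assume that $D(\pi\|\nu)$ is finite. Let $\lambda=\prod_u\lambda_u$ be the law of the seeds, and let $\lambda'$ have density $\pi(\Phi(\omega))/\nu(\Phi(\omega))$ with respect to $\lambda$. Under $\lambda'$, the output $\Phi(\omega)$ has law $\pi$, and $D(\lambda'\|\lambda)=D(\pi\|\nu)$. Order the nodes, and define the share of $u$ as
\[
a_u=\E_{\lambda'}\,D\big(\lambda'(\omega_u\in\cdot\mid\omega_{u'}:u'<u)\,\big\|\,\lambda_u\big)\ \ge\ 0 .
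\]
By the chain rule, $\sum_ua_u=D(\pi\|\nu)$. For $U\subseteq V$, the chain rule expresses $D(\lambda'_U\|\lambda_U)$ as a similar sum over $u\in U$, in which we condition only on the earlier seeds in $U$. By convexity, the term of $u$ is then at most $a_u$.

Now fix $S$, and let $U=\{u:B(u,T)\not\subseteq S\}$. The outputs outside $S$ are functions of the seeds in $U$. By data processing,
\[
D(\pi_{V\setminus S}\|\nu_{V\setminus S})\le D(\lambda'_U\|\lambda_U)\le\sum_{u\in U}a_u .
\]
The average of the left side over $S$ is $D(\widehat\pi\|\widehat\nu)$. By Lemma~\ref{lem:mark}, each $u$ lies in $U$ with probability at most $\delta$.
\end{proof}

As a consequence, a function that can be predicted from the erasure is nearly constant.

\begin{lemma}\label{lem:cheeger}
Let $\nu$ be $T$-local and $\delta\le1/3$. Let $X,X'\sim\nu$ be independent, and let $Y$ be the erasure of $X$. Then $\E|F(X)-F(X')|\le3\,\E|F(X)-H(Y)|$ for all real functions $F$ and $H$.
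\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:contract} to $\pi=(1+s(F-\E F))\nu$, and let $s\to0$. The second-order terms give $\Var(\E[F(X)\mid Y])\le\delta\Var F(X)$. Hence $\E(F(X)-H(Y))^2\ge(1-\delta)\Var F(X)$. If $F$ and $H$ take values in $\{0,1\}$, this is the claim, because then $\E|F(X)-F(X')|=2\Var F(X)$. The general case follows from $|a-b|=\int|\one\{a>s\}-\one\{b>s\}|\,ds$.
\end{proof}

\subsection{Bounding the Information About the Start}\label{sec:info}

Let $X_0\sim\mu$, let $X_0,X_1,\dots$ be the chain, and let $Y_t$ be the erasure of $X_t$ from which $X_{t+1}$ is drawn.

\begin{lemma}\label{lem:info}
If $\nu$ is $T$-local and $D(\mu\|\nu)\le\kappa$, then $2\err(t)^2\le I(X_0;X_t)\le\delta^tn\ln q+2\delta\kappa$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:contract} to $\pi=P^t(x,\cdot)$, and average over $x\sim\mu$. By \eqref{eq:golden} on both sides,
\[
I(X_0;Y_t)+D(\widehat\mu\|\widehat\nu)\le\delta\big(I(X_0;X_t)+\kappa\big).
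\]
By data processing, $I(X_0;X_{t+1})\le I(X_0;Y_t)$. So $I(X_0;X_{t+1})\le\delta I(X_0;X_t)+\delta\kappa$. As $I(X_0;X_0)\le n\ln q$ and $\delta\le1/2$, the second inequality follows. The first follows from $I(X_0;X_t)=\E_{x\sim\mu}D(P^t(x,\cdot)\|\mu)$ and the inequalities of Pinsker and Jensen.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:kl}}
Take $\delta=\eta^2/(2+2\kappa)$ and $t=\lceil2\log_2(n/\eta)\rceil$. Since $n\ln q\le n^2$, each of the two terms in Lemma~\ref{lem:info} is at most $\eta^2$. Thus $\err(t)\le\eta$, and the chain has used $O(Rt)$ rounds.\qed

\medskip
For Theorem~\ref{thm:main}, we fix $\delta=1/40$, so that a step takes $O(T\log n)$ rounds. From now on, $\nu$ is $T$-local and $\TV(\mu,\nu)\le\eps$. The joint laws of a configuration and its erasure under $\mu$ and under $\nu$ are then also within distance $\eps$.

\paragraph{Proof of Theorem~\ref{thm:main}(b)}
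Consider the chain that starts from $\nu$ and fills in each erasure according to $\nu$. It need not be local. But the proof of Lemma~\ref{lem:info} did not use the factorization of $\mu$, so it applies to this chain, with $\kappa=0$. Its pair $(X_0,X_t)$ is thus within distance $\sqrt{\delta^tn\ln q}$ of $\nu\otimes\nu$.

By the triangle inequality, $\E_{y\sim\widehat\mu}\TV(\mu(\cdot\mid y),\nu(\cdot\mid y))\le2\eps$, where $\nu(\cdot\mid y)$ is arbitrary if $\widehat\nu(y)=0$. So the two stationary chains can be coupled to agree for $t$ steps, except with probability $(2t+1)\eps$. Since $\err(t)=\TV(\mathrm{law}(X_0,X_t),\mu\otimes\mu)$, we get
\[
\err(t)\le(2t+3)\eps+\sqrt{\delta^tn\ln q}.
\]
It remains to take $t=\Theta(\log(n/\eps))$.\qed

\paragraph{Proof of Theorem~\ref{thm:main}(c)}
Here $\nu=\mu$. Data processing and Lemma~\ref{lem:contract} give $D(\pi P\|\mu)\le\delta D(\pi\|\mu)$. Hence $D(P^t(x,\cdot)\|\mu)\le\delta^t\ln(1/\mu(x))\le\delta^tn^2$ for every $x$ in the support, and $t=O(\log(n/\eta))$ steps suffice.\qed

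\subsection{Tolerating a Constant Error}\label{sec:robust}

\paragraph{Densities}
Fix a time $t$. For $w,x$ in the support of $\mu$, let $f_w(x)=P^t(w,x)/\mu(x)$. In this section, $W,X\sim\mu$ are \emph{independent}, and $Y$ is the erasure of $X$. Let $g_w(y)=\E[f_w(X)\mid Y=y]$, and abbreviate $f=f_W(X)$ and $g=g_W(Y)$. The functions $f_w$ and $g_w$ have mean $1$ under $\mu$ and $\widehat\mu$, respectively. By stationarity, we also have
\begin{equation}\label{eq:avg}
\E f_W(x)=\E g_W(y)=1\qquad\text{for all $x$ and $y$,}
\end{equation}
where we set $f_w=1$ and $g_w=1$ outside the supports of $\mu$ and $\widehat\mu$. Note that $\err(t)=\frac12\E|f-1|$.

\paragraph{The Potential}
Let $\varphi$ be the convex function on $[0,\infty)$ with $\varphi(0)=0$ and $\varphi'(a)=\ln\ln(a+e)$. Put $\Psi_t=\E\varphi(f)\ge0$. Since $\varphi(a)\le a\varphi'(a)$, and $\varphi'$ is concave and increasing,
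\begin{equation}\label{eq:psi0}
\Psi_0\le\sum_w\mu(w)\,\varphi'(1/\mu(w))\le\varphi'(q^n)=O(\log n).
\end{equation}
The density at time $t+1$ is $x\mapsto\E[g_w(Y)\mid X=x]$, so $\Psi_{t+1}\le\E\varphi(g)$ by Jensen's inequality. Let $\beta(a,b)=\varphi(a)-\varphi(b)-\varphi'(b)(a-b)\ge0$. As $\E[\varphi'(g)(f-g)]=0$, we obtain
\begin{equation}\label{eq:drop}
\E\beta(f,g)\le\Psi_t-\Psi_{t+1}.
\end{equation}
Fix a threshold $M\ge e^{10}$. We need two estimates:
\begin{align}
\beta(a,b)&\ge a/4 &&\text{if $a\ge M$ and $b\le\sqrt a$,}\label{eq:big}\\
\beta(a,b)&\ge\frac{(a-b)^2}{2(a+e)\ln(M+e)} &&\text{if $b\le a\le M$.}\label{eq:small}
\end{align}
For \eqref{eq:big}, write $\beta(a,b)=\int_b^a(\varphi'(s)-\varphi'(b))\,ds\ge\frac a2(\varphi'(a/2)-\varphi'(\sqrt a))$, and note that $\ln(a/2+e)/\ln(\sqrt a+e)\ge1.7>\sqrt e$ for $a\ge e^{10}$. Estimate \eqref{eq:small} holds because $\varphi''(s)=1/((s+e)\ln(s+e))$ is decreasing.

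We first show that, in a step where the potential barely drops, large densities carry little mass.

\begin{lemma}\label{lem:heavy}
If $\E\beta(f,g)\le\xi$, then $h:=\E[f\,\one\{f\ge M\}]\le6\eps+4/M+8\xi$.
\end{lemma}

\begin{proof}
Call $x$ \emph{good} if $\mu(x)\le2\nu(x)$, and call $y$ \emph{good} if $\widehat\nu(y)\le2\widehat\mu(y)$. Every other $x$ has $\mu(x)<2(\mu(x)-\nu(x))$, and every other $y$ has $\widehat\mu(y)<\widehat\nu(y)-\widehat\mu(y)$. So $X$ and $Y$ are both good except with probability $3\eps$. By \eqref{eq:avg}, the outcomes in which they are not both good contribute at most $3\eps$ to $h$. By \eqref{eq:big}, the outcomes with $g\le\sqrt f$ contribute at most $4\xi$.

To bound the remaining contribution, fix $w$ and a level $L=2^j\ln M$ with $j\ge0$. Let
\[
A=\{x\text{ good}:e^L\le f_w(x)<e^{2L}\},\qquad B=\{y\text{ good}:g_w(y)>e^{L/2}\},
\]
and let $m=\sum_{x\in A}f_w(x)\mu(x)$. We claim that
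\begin{equation}\label{eq:level}
\E\big[f_w(X)\,\one\{X\in A,\ Y\in B\}\big]\le m/2+e^{-L}.
\end{equation}
This is clear if $m\le e^{-L}$. Otherwise, let $\pi=f_w\,\mu\,\one_A/m$, so that the left side equals $m\,\widehat\pi(B)$. We have $\pi\le2e^{3L}\nu\le e^{4L}\nu$. Lemma~\ref{lem:contract} thus gives $D(\widehat\pi\|\widehat\nu)\le4\delta L=L/10$. By Markov's inequality, $\widehat\nu(B)\le2\widehat\mu(B)\le2e^{-L/2}$. Now \eqref{eq:event} and $L\ge10$ yield
\[
\widehat\pi(B)\le\frac{L/10+\ln2}{L/2-\ln2}\le\frac12,
\]
which proves \eqref{eq:level}.

Every remaining outcome with $f\ge M$ has $X\in A$ and $Y\in B$ at some level. Summing \eqref{eq:level} over the levels and averaging over $w$ bounds their contribution by $h/2+\sum_jM^{-2^j}\le h/2+2/M$. In total, $h\le3\eps+4\xi+h/2+2/M$.
\end{proof}

\begin{lemma}\label{lem:light}
If $\E\beta(f,g)\le\xi$, then $\err(t)\le5\eps+3h+3\sqrt{8\xi\ln(M+e)}$.
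\end{lemma}

\begin{proof}
As $\E f=\E g$, we have $\frac12\E|f-g|=\E(f-g)_+$. The outcomes with $f\ge M$ contribute at most $h$. To the others we apply \eqref{eq:small} and the Cauchy--Schwarz inequality, using $\E(f+e)\le4$. This gives
\begin{equation}\label{eq:fg}
\tfrac12\E|f-g|\le h+\sqrt{8\xi\ln(M+e)}.
\end{equation}
Define $a(x,x')=\frac12\E|f_W(x)-f_W(x')|$ and $b(x,y)=\frac12\E|f_W(x)-g_W(y)|$. By \eqref{eq:avg}, both functions take values in $[0,1]$. Apply Lemma~\ref{lem:cheeger} to $f_w$ and $g_w$, and average over $w\sim\mu$. We get $\E_{\nu\otimes\nu}\,a\le3\,\E_\nu\,b$, where $\E_\nu\,b$ refers to a sample of $\nu$ and its erasure. Since $a$ and $b$ are bounded, we can pass between $\nu$ and $\mu$:
\[
\err(t)\le\E_{\mu\otimes\mu}\,a\le2\eps+3\,\E_\nu\,b\le5\eps+3\,\E_\mu\,b .
\]
The first inequality is Jensen's. Finally, $\E_\mu\,b$ is the left side of \eqref{eq:fg}.
\end{proof}

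\paragraph{Wrap-Up}
Take $M=e^{10}/\eta$ and $\xi=10^{-3}\eta^2/\ln(M+e)$. By \eqref{eq:psi0} and \eqref{eq:drop}, there is a time $t\le\Psi_0/\xi=O(\eta^{-3}\log n)$ with $\E\beta(f,g)\le\xi$. At this time, Lemmas~\ref{lem:heavy} and~\ref{lem:light} give
\[
\err(t)\le23\eps+12/M+24\xi+3\sqrt{8\xi\ln(M+e)}\le23\eps+\eta .
\]
The error does not increase afterwards. This proves Theorem~\ref{thm:main}(a).\qed

\section{A Hard Field Without Long-Range Correlations}\label{sec:rp}

We now prove Theorem~\ref{thm:rp}. The field is the classical part of the surface code on the projective plane \cite{FM01}. It stores one random bit, which can be read along any non-contractible cycle. Two such cycles always meet, so the bit creates no correlation between distant sets. But three such cycles need not have a common point, so there is no place where the bit could be generated.

\paragraph{Construction}
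For $k\ge3$, triangulate the octahedron $|z_1|+|z_2|+|z_3|=k$ by dividing each face into $k^2$ triangles, with the integer points as vertices. Identify antipodal points. The result is a triangulation $K$ of the projective plane, with $n=6k^2$ edges and vertex degrees at most $6$. The nodes of $G$ are the edges of $K$, and two nodes are adjacent if they share an endpoint. So $G$ has maximum degree at most $10$. Let $\mu$ be uniform on the vectors $x\in\mathbb F_2^{V}$ that sum to zero on every triangle of $K$. This is a Markov random field on $G$.

A set $c$ of edges is a \emph{boundary} if it is a sum of triangles modulo $2$. Write $x(c)=\sum_{u\in c}x_u$. By linear algebra, $\E_\mu(-1)^{x(c)}$ is $1$ if $c$ is a boundary and $0$ otherwise. We use three standard facts about the projective plane. A simple cycle is a boundary if and only if it is contractible. The sum of two non-contractible simple cycles is a boundary. Any two non-contractible cycles intersect.

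\paragraph{Independence}
Let $A,B\subseteq V$ be at distance at least $2$, so that they share no vertex of $K$. Let $a\subseteq A$ and $b\subseteq B$, and suppose that $a+b$ is a boundary. Then all degrees in $a+b$ are even, and so the same holds for $a$ and for $b$. Both therefore decompose into simple cycles. If one of $a,b$ is not a boundary, then neither is, and each contains a non-contractible cycle. These two cycles would be disjoint, which is impossible.

Hence $a+b$ is a boundary if and only if both $a$ and $b$ are. This says that $\E(-1)^{x(a)+x(b)}=\E(-1)^{x(a)}\,\E(-1)^{x(b)}$ for all $a$ and $b$, so $x_A$ and $x_B$ are independent.

\paragraph{Lower Bound}
For $i=1,2,3$, let $C_i$ be the image in $K$ of the equator $z_i=0$. These are non-contractible simple cycles. On the support of $\mu$, we thus have $x(C_1)=x(C_2)=x(C_3)$, and this bit is uniform under $\mu$. Every vertex of $K$ has some coordinate with $|z_i|\ge k/3$, and $|z_i|$ changes by at most $1$ along an edge. So we can partition $V$ into $U_1,U_2,U_3$, where $U_i$ is at distance at least $k/3$ from $C_i$ in $G$.

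Suppose that the law of $\Phi(\omega)$ is $T$-local with $T<k/3$, and is within distance $1/10$ of $\mu$. Draw seeds $\omega^0$, and obtain $\omega^i$ from $\omega^{i-1}$ by redrawing the seeds in $U_i$. Put $x^i=\Phi(\omega^i)$. Then $x^i$ and $x^{i-1}$ agree on $C_i$. With probability at least $0.6$, all four configurations lie in the support of $\mu$, and in that case $x^0(C_1)=x^3(C_1)$. But these two bits are independent, and each has bias at most $1/10$. So they agree with probability at most $\frac12+2\cdot10^{-2}=0.52$, a contradiction. Therefore $T\ge k/3=\sqrt{n/54}$.\qed

\section{A Gap for Locally Checkable Labelings}\label{sec:gap}

In this section, graphs are simple and have maximum degree at most a constant $\Delta\ge2$. They may carry inputs from a finite set, namely node labels and labeled edge orientations. An LCL has a constant alphabet $[q]$ and a constant radius $\rho$. Its constraint at a node $u$ is a condition on the labeled subgraph induced by $B(u,\rho)$, rooted at $u$. We write $\mu_G$ for the uniform distribution on the solutions in $G$.

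We use only one property of a $T$-round algorithm: among $n$-node inputs, the law of the outputs on a set $A$ is determined by the subgraph induced on $B(A,T+1)$, with its inputs and identifiers. This \emph{non-signaling} property also holds for algorithms with shared randomness or quantum communication \cite{GKM09}.

\subsection{From Approximate to Exact Identities}

Say that $r$ is \emph{sufficient for size $m$} if the following holds. Whenever $G\in\cG$ has at most $m$ nodes and $B(A,r)\subseteq U\subseteq V(G)$, the distributions $\mu_G$ and $\mu_{G[U]}$ have the same marginal on $A$.

\begin{lemma}\label{lem:exact}
Suppose that a $T$-round algorithm samples within distance $1/3$ on the $n$-node graphs of $\cG$, where $n\ge100\,m\,q^{4m}$. Then $T+1$ is sufficient for size $m$. If the algorithm is exact, $n\ge m$ is enough.
\end{lemma}

\begin{proof}
Suppose that $B(A,T+1)\subseteq U$, and that some labeling of $A$ has different probabilities under $\mu_G$ and $\mu_{G[U]}$. Both probabilities are fractions with denominator at most $q^m$, so they differ by at least $\theta=q^{-2m}$. Form one input from $N=100q^{4m}$ disjoint copies of $G$, and another from $N$ copies of $G[U]$. Give corresponding nodes the same identifiers, and pad both inputs to $n$ nodes with isolated nodes.

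On the union of the copies of $A$, the algorithm has the same output law in both inputs. So the two target marginals are within distance $2/3$. But under each target the copies are independent. By Chebyshev's inequality, the fraction of copies that show our labeling differs from its mean by less than $\theta/2$, except with probability $1/(N\theta^2)=0.01$. The two marginals are thus at distance at least $0.98$, a contradiction. For an exact algorithm, a single copy already gives a contradiction.
\end{proof}

Since $\log\log(100\,m\,q^{4m})=O(\log m)$, either hypothesis of Theorem~\ref{thm:gap} yields a function $r(m)=o(\log m)$ such that $r(m)$ is sufficient for size $m$.

\subsection{From Sublogarithmic to Constant Radius}

\begin{lemma}\label{lem:const}
Suppose that $r(m)=o(\log m)$ is sufficient for size $m$, for all $m$. Then there is a constant $r_0$ such that, for all $G\in\cG$ and $v\in V(G)$, the distributions $\mu_G$ and $\mu_{G-v}$ have the same marginal on $V(G)\setminus B(v,r_0)$.
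\end{lemma}

\begin{proof}
Choose $m_0$ such that $\Delta^{2\rho+1}\le m_0^{1/3}$ and $\Delta^{r(m)}\le m^{1/3}$ for all $m\ge m_0$. Put $r_0=r(m_0)$. Let $(G,v)$ be a counterexample with the smallest number $m$ of nodes. Since $r_0$ is sufficient for size $m_0$, we have $m>m_0$. All balls below are taken in $G$. Let
\[
A=B(v,r_0+2\rho)\setminus B(v,r_0),\qquad O=V(G)\setminus B(v,r_0+2\rho).
\]

First we compare the marginals on the shell $A$. Let $H$ be the subgraph induced by $B(v,r_0+2\rho+r(m))$. It has fewer than $\Delta^{r_0+2\rho+1+r(m)}\le m$ nodes, and distances from $v$ are the same in $H$ as in $G$. By minimality, $\mu_H$ and $\mu_{H-v}$ agree on $A$. Since $r(m)$ is sufficient for size $m$, the marginal on $A$ is the same for $\mu_G$ and $\mu_H$, and also for $\mu_{G-v}$ and $\mu_{H-v}$. Hence $\mu_G$ and $\mu_{G-v}$ agree on $A$.

Now consider a constraint that involves a node of $O$. Its center is at distance more than $r_0+\rho$ from $v$. So it involves only nodes of $A\cup O$, and it is the same in $G$ and in $G-v$. The conditional law of the labels on $O$ given those on $A$ is therefore the same in both graphs. Thus the marginals on $A\cup O$ agree, a contradiction.
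\end{proof}

\subsection{Sampling by Insertion}

Let $H$ be an induced subgraph of $G$ that is already labeled, and let $H'$ be the induced subgraph with one more node $v$. To \emph{insert $v$ with radius $r$}, we relabel the radius-$r$ ball of $v$ in $H'$. The new labels are uniform among those that satisfy all constraints of $H'$ that meet this ball, and arbitrary if there are none. This operation involves only the nodes within distance $r+2\rho$ of $v$ in $G$. If the labels outside the ball have the marginal law of $\mu_{H'}$, then the result has law $\mu_{H'}$.

\paragraph{Proof of the Speedup in Theorem~\ref{thm:gap}}
Take $r_0$ from Lemma~\ref{lem:const}. Starting from the empty graph and inserting all nodes with radius $r_0$, in any fixed order, yields an exact sample of $\mu_G$. In $O(\log^*n)$ deterministic rounds, we can color $G$ with $O(1)$ colors so that nodes of equal color are at distance more than $2(r_0+2\rho)$ \cite{Lin92}. Insertions of equal color involve disjoint sets of nodes, so each color class is inserted in $O(1)$ rounds.\qed

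\medskip
The same procedure gives the start-free algorithm announced in Remark~\ref{rem:scope}. In particular, on closed classes, shared randomness and quantum communication save at most a factor $O(\log^2n)$ in highly accurate sampling.

\begin{proposition}\label{prop:insert}
Consider an LCL that is solvable on a closed class $\cG$. Suppose that a non-signaling algorithm with $T\ge1$ rounds samples within distance $\eps$ on the $n$-node graphs of $\cG$. Then insertion with radius $T+1$ samples on these graphs within distance $2n\eps+n^{-c}$ in $O(T\log^2n)$ rounds, for any constant $c$, with private randomness only.
\end{proposition}

\begin{proof}
Pad $H$ and $H'$ to $n$ nodes with isolated nodes. By non-signaling, the marginals of $\mu_H$ and $\mu_{H'}$ outside the radius-$(T+1)$ ball of $v$ are within distance $2\eps$. Each insertion thus adds at most $2\eps$ to the error, in any fixed order.

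Let $k=2(T+1+2\rho)$. In $O(k\log^2n)$ rounds, the algorithm of \cite{LS93} partitions the power graph $G^k$ into clusters of weak diameter $O(\log n)$, and colors them with $O(\log n)$ colors so that adjacent clusters differ. It fails with probability at most $n^{-c}$. We process the colors in turn. In each cluster of the current color, one node carries out all insertions, which takes $O(k\log n)$ rounds.
\end{proof}

\subsection{Tightness of the Thresholds}

We describe an LCL that computes the conjunction of random bits in complete binary trees. As is common in the LCL literature, horizontal edges make these trees locally recognizable.

\paragraph{The Problem}
In the input, every node is flagged as a \emph{leaf} or as \emph{inner}, and every edge is oriented and has type \emph{left}, \emph{right}, or \emph{next}. The heads of the left and right edges that leave $u$ are the \emph{children} of $u$. We call $u$ \emph{well-formed} if the following hold.
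\begin{enumerate}[(i),itemsep=0pt]
\item At most one edge of type left or right enters $u$.
\item If $u$ is a leaf, it has no children. Otherwise it has exactly one left and one right child, and a next edge goes from the former to the latter.
\item For every next edge from $u$ to a node $u'$, the two have the same flag. If they are inner, a next edge goes from the right child of $u$ to a left child of $u'$.
\end{enumerate}
Each node outputs two bits $(b_u,x_u)$. The constraint is that $x_u=1$ if and only if $u$ is well-formed, $b_u=1$, and $x_{u'}=1$ for all children $u'$ of $u$.

\paragraph{Its Solutions}
Suppose that all descendants of $u$, including $u$, are well-formed. Consider the nodes reached from $u$ by the words in $\{\text{left},\text{right}\}^j$, in lexicographic order. By induction on $j$, using (ii) and (iii), consecutive ones are joined by next edges, so they all have the same flag. By (i), they are distinct. As the graph is finite, there is a \emph{height} $h\le\log_2n$ at which they are $2^h$ leaves.

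It follows that every choice of the bits $b$ extends to exactly one solution. In it, $x_u=1$ if and only if all descendants of $u$ are well-formed and have $b=1$. In a uniform solution, the bits $b$ are thus independent and uniform.

\paragraph{Upper Bounds}
Each node draws $b_u$ and explores its descendants down to depth $h_0$. It sets $x_u=1$ if the above condition holds with height at most $h_0$. For $h_0=\lceil\log_2n\rceil$, this is exact. For $h_0=\lceil\log_2(3\log_2n)\rceil$, a node errs with probability at most $2^{-2^{h_0}}\le n^{-3}$, so the output is within distance $n^{-2}$ of uniform. In both cases, $h_0+O(1)$ rounds suffice.

\paragraph{Lower Bounds}
Let $G$ be the complete binary tree of height $h\ge1$, with next edges along each level. It has $m=2^{h+1}-1$ nodes and maximum degree at most $5$. Its root has $x=1$ with probability $2^{-m}$. If we delete one leaf, this probability becomes $0$. So no radius below $h$ is sufficient for size $m$. By Lemma~\ref{lem:exact}, an approximate sampler needs $T\ge h-1$ whenever $n\ge100\,m\,4^{4m}$, and an exact sampler needs $T\ge h-1$ whenever $n\ge m$. This gives $\Omega(\log\log n)$ and $\Omega(\log n)$, respectively, and completes the proof of Theorem~\ref{thm:gap}.\qed

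\end{document}
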